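\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\declaretheorem{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{The Price of Imitation in a Changing World}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Agents on a network track a Gaussian random walk, using equally precise
  Gaussian measurements and the past estimates of their neighbors. Frongillo,
  Schoenebeck and Tamuz proved that if the agents take fixed convex
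  combinations, then they cannot all approach the error of an agent who knows
  the previous state. We ask how far this impossibility extends to
  \emph{imitative} rules, which are monotone, commute with translations and
  respect unanimity, but need not be linear.

  We construct a deterministic, memoryless imitative rule under which, on every
  network of large minimum degree $d$, each agent's long-run excess error is
  $O(d^{-\gamma}\log^2 d)$. The exponent $\gamma\in(0,1/2)$ is explicit, and
  has a phase transition where the variance of a measurement is three times
  that of a step of the walk. We prove that $\gamma$ is optimal when all agents
  of the complete graph use the same imitative rule. If that rule is also
  memoryless and scale-free, the optimal excess error with $n$ agents is
  $\Theta(\log\log n/\log n)$.

  Finally, we prove that on every network, any imitative dynamics leave some
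  agent with excess error $\Omega(d^{-1/2})$, even with unlimited memory,
  different rules for different agents, and public randomization. With public
  randomization this bound is attained.
\end{abstract}

\section{Introduction}

Many models of opinion formation assume that people imitate: when a neighbor's
estimate goes up, one's own does not go down. Bayesian agents often behave
differently. To avoid counting shared information twice they subtract some of
their neighbors' estimates, a behavior known as
\emph{anti-imitation}~\cite{ER}. This paper measures what a society loses by
doing without it, when the quantity to be learned keeps moving.

\subsection{Averaging in a changing world}

Frongillo, Schoenebeck and Tamuz~\cite{FST} studied agents who track a random
walk. In each period every agent sees a noisy measurement of the current state,
together with the estimates that her neighbors made in the previous period.
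These estimates can at best reveal the previous state. A society achieves
\emph{socially asymptotic learning} if, as it grows, every agent does almost as
well as if she had been told that state.

They proved that \emph{fixed response} dynamics, in which each agent takes a
fixed convex combination of what she sees, never achieve this. An agent who is
nearly optimal must put a constant weight on old information. If all agents do
so, then all of their estimates lag behind the state, and so does any average
of these estimates. The known remedies, which use memory~\cite{FST} or
measurements of different precisions~\cite{DGH}, remove the lag by subtraction.

\subsection{Imitation and linearity}

A fixed response is both imitative and linear. The impossibility theorem
of~\cite{FST}, and the later results of Dasaratha, Golub and Hak~\cite{DGH},
suggest that imitation is to blame. But many imitative rules are not linear.
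Examples are medians, trimmed means, and rules that limit how far an agent
moves from her own evidence. Such a rule still takes a convex combination of
the observations, with weights that may depend on the observed values. We show
that the impossibility theorem is false for this larger class, and we prove the
lower bounds that take its place.

\subsection{Informal statement of the model}

We use the model of~\cite{FST} with Gaussian shocks. The steps of the state
have variance $\sigma^2$, and the errors of all measurements have the same
variance $\tau^2$. A rule is \emph{imitative} if it is nondecreasing in every
observation, shifts by $z$ when all observations shift by $z$, and returns the
common value when all observations agree. It is \emph{scale-free} if it also
commutes with a change of units. An agent's \emph{excess error} is her mean
squared error, minus that of an optimal agent who knows the previous state.

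\subsection{Informal statement of results}

Our first result is that imitation suffices for socially asymptotic learning on
all networks of growing minimum degree $d$. Each agent averages her measurement
with a summary of her neighbors' estimates, but refuses to move more than a
fixed distance from the measurement. This constraint rarely binds, so it costs
her little. When it does bind, her estimate is a shifted copy of her
measurement and has no lag. Such estimates are the extreme ones, so her
neighbors can find them by sorting, which is a monotone operation. The
resulting excess error is $O(d^{-\gamma}\log^2 d)$, where
\begin{equation}\label{eq:gamma}
  \gamma=
  \begin{cases}
    \dfrac{\sqrt{\sigma^2+\tau^2}-\sigma}{\sqrt{\sigma^2+\tau^2}+\sigma}
      &\text{if }\tau^2\le 3\sigma^2,\\[3ex]
    \dfrac{\tau^2-\sigma^2}{2\tau^2}&\text{if }\tau^2\ge 3\sigma^2.
  \end{cases}
\end{equation}
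For example, $\gamma=3-2\sqrt2$ when $\sigma=\tau$. The rule is deterministic
and memoryless. It depends on $\sigma$, $\tau$ and $d$, and requires no other
knowledge of the network.

We then find the best possible long-run excess error of the worst-off agent in
three classes of imitative dynamics. The first and last rows below are
from~\cite{FST}, and $K_n$ is the complete graph.

\begin{center}
\begin{tabular}{lll}
  \hline
  Dynamics & Network & Best excess error\\
  \hline
  Fixed response & any & does not tend to $0$\\
  Common imitative rule, memoryless and scale-free & $K_n$
    & $\Theta(\log\log n/\log n)$\\
  Common imitative rule & $K_n$ & $n^{-\gamma+o(1)}$\\
  Arbitrary imitative rules, with public coins & any & $\Theta(d^{-1/2})$\\
  Penultimate prediction (not imitative) & $K_n$ & $O(1/n)$\\
  \hline
\end{tabular}
\end{center}

The lower bound in the fourth row follows from an inequality that holds for
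every agent in every period. The reciprocal of an imitator's excess error is at
most a constant times one plus the \emph{sum} of her neighbors' previous excess
errors. She can therefore be nearly optimal only if her neighbors,
collectively, are far from it.

\section{Previous work}

The closest results are the impossibility theorem for fixed responses
in~\cite[Section 7.3]{FST} and the work of Dasaratha, Golub and Hak~\cite{DGH}.
The latter show that Bayesian agents on large random networks can approach the
benchmark in equilibrium if the precisions of their measurements are diverse.
They also show that this can fail when precisions are identical, and they give
impossibility results for linear rules without anti-imitation. Our construction
uses neither diversity, memory nor anti-imitation, and assumes nothing about
the network but its minimum degree. We know of no earlier upper or lower bound
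for nonlinear imitative rules in this model. Eyster and Rabin~\cite{ER}
identified the role of anti-imitation in sequential learning of a fixed state.

The functions that we call imitative are the \emph{robust opinion aggregators}
of Cerreia-Vioglio, Corrao and Lanzani~\cite{CCL}. They generalize the
averaging of DeGroot~\cite{DeGroot}, and include weighted medians, which are
studied by Mei et al.~\cite{Mei}. In these works there is no moving state and
no stream of new measurements.

Several of our tools are borrowed. Capping the distance between an estimate and
a measurement is the \emph{limited translation} rule of Efron and
Morris~\cite{EM}, who used it to bound the maximum risk of a single estimator.
That agents with extreme signals can keep a society informed goes back to Smith
and S{\o}rensen~\cite{SS}. The use of agents who ignore social information, as
in our randomized rule, appears in Sgroi~\cite{Sgroi}. Our choice among order
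statistics is a one-sided version of Lepski's method~\cite{Lepski}. The two
regimes in~\eqref{eq:gamma} arise from an interior and a boundary optimum in a
Gaussian tail calculation, as they do in sparse signal detection~\cite{DJ}. Our
lower bounds adapt Le Cam's two-point method (see~\cite{Tsybakov}). In our use
of it the two states may be easy to tell apart statistically, and it is
monotonicity that prevents an agent from responding correctly to both.

\section{Notation and formal models}

The agents are the vertices of a finite directed graph $G$ on
$[n]=\{1,\dots,n\}$. Agent $i$ observes the set $\partial i$, which contains
$i$. The \emph{minimum degree} of $G$ is $\min_i|\partial i|$. For $t\ge1$ the
state and the measurements are
\[
  S(t)=S(t-1)+X(t-1),\qquad M_i(t)=S(t)+D_i(t),
\]
where the shocks $X(t)\sim N(0,\sigma^2)$ and $D_i(t)\sim N(0,\tau^2)$ are
independent and $\sigma,\tau>0$. The estimate of agent $i$ is $Y_i(t)$, and
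$\y(t)$ is the vector of all estimates. We assume that $(S(0),\y(0))$ is
independent of the shocks, and that each $Y_i(0)-S(0)$ is square integrable.
Put
\[
  s^2=\sigma^2+\tau^2,\qquad a=\sigma^2/s^2,\qquad b=\tau^2/s^2=1-a,\qquad
  v=\sigma^2\tau^2/s^2 .
\]

The letters $c$ and $C$ denote positive constants that may change from line to
line. They depend only on $\sigma$ and $\tau$, as do the constants in
$O(\cdot)$ and $\Theta(\cdot)$ and the meaning of ``large''. We write $y_{(k)}$
for the $k$th largest entry of a vector $y$, $z^+$ for $\max\{z,0\}$, and
$\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\subsection{Dynamics models}

A function $F:\R^k\to\R$ is \emph{imitative} if it is nondecreasing in each
coordinate, $F(y+z\ones)=F(y)+z$ for all $z\in\R$, and $F(0)=0$. It is
\emph{scale-free} if $F(\lambda y)=\lambda F(y)$ for all $\lambda>0$. The
linear imitative functions are exactly the convex combinations. The first two
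properties give
\begin{equation}\label{eq:nonexp}
  F(y')-F(y)\le\max_j\,(y'_j-y_j).
\end{equation}

\subsubsection{Imitative dynamics}

In \emph{imitative dynamics}, $Y_i(t)$ is an imitative function $F_{i,t}$ of
the measurements $M_i(1),\dots,M_i(t)$ and the estimates $Y_j(t')$ with
$j\in\partial i$ and $t'<t$. The functions $F_{i,t}$ may be random and
correlated with each other, provided that they and the initial condition are
jointly independent of the shocks. This is what we mean by public
randomization. The dynamics are \emph{memoryless} if $F_{i,t}$ uses only
$M_i(t)$ and the estimates of period $t-1$.

\subsubsection{Common rules}

On the complete graph, the agents use a \emph{common rule} if
\[
  Y_i(t)=F_t\bigl(M_i(t),\y(t-1),\dots,\y(0)\bigr)
\]
with the same $F_t$ for all $i$. With identical precisions, the best response
and penultimate prediction dynamics of~\cite{FST} on the complete graph have
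this form, although their $F_t$ need not be imitative.

\subsection{Steady states and excess error}

The \emph{excess error} of agent $i$, and the long-run excess error of the
dynamics, are
\[
  \Delta_i(t)=\E\bigl[(Y_i(t)-S(t))^2\bigr]-v,\qquad
  \Delta^*=\limsup_{t\to\infty}\max_i\Delta_i(t).
\]
The dynamics \emph{converge to a steady state} if the law of
$\y(t)-S(t)\ones$ converges, together with its second moments, to a limit that
does not depend on the initial condition.

We do not require unbiased estimates, and any bias counts towards
$\Delta_i(t)$. By Lemma~\ref{lem:bench} below, the variance of $Y_i(t)-S(t)$
lies between $v$ and $v+\Delta_i(t)$. So convergence to a steady state,
together with $\Delta^*\to0$ along a sequence of networks, gives socially
asymptotic learning as defined in~\cite{FST}.

\section{Statement of the main results}

Let $\gamma$ be given by~\eqref{eq:gamma}.

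\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
  For every large $d$ there is a deterministic, memoryless, time-invariant
  imitative rule, depending only on $\sigma$, $\tau$ and $d$, with the
  following property. On every network of minimum degree at least $d$, if each
  agent applies the rule to her measurement and to any fixed $d$ of her
  neighbors, then the dynamics converge to a steady state and
  \[
    \Delta^*\le C\,d^{-\gamma}(\log d)^2 .
  \]
\end{restatable}

On the complete graph, with $d=n$, this is a common rule. Its exponent is then
optimal.

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
  For large $n$, every common imitative rule on the complete graph satisfies,
  for all $i$ and all $t\ge1$,
  \[
    \max\{\Delta_i(t),\Delta_i(t+1)\}\ge c\,n^{-\gamma}(\log n)^{-3/2}.
  \]
\end{restatable}

\begin{restatable}{theorem}{thmScale}\label{thm:scale}
  For large $n$, every common imitative rule on the complete graph that is
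  memoryless and scale-free has $\Delta^*\ge c\log\log n/\log n$. Some
  deterministic, time-invariant rule of this kind converges to a steady state
  and has $\Delta^*\le C\log\log n/\log n$.
\end{restatable}

\begin{restatable}{theorem}{thmGeneral}\label{thm:general}
  All imitative dynamics on any network satisfy, for all $i$ and all $t\ge1$,
  \[
    \Delta_i(t+1)\cdot\Bigl(1+\sum_{j\in\partial i}\Delta_j(t)\Bigr)\ge c .
  \]
  Hence $\Delta^*\ge c\,d^{-1/2}$ if the minimum degree is $d$. On every such
  network there are memoryless imitative dynamics with public randomization for
  which $\Delta^*\le C\,d^{-1/2}$.
\end{restatable}

\section{Background results}

We use the following standard bounds for a standard normal variable $N$ and
$z,y\ge0$:
\begin{equation}\label{eq:gauss}
  \P[|N|>z]\le e^{-z^2/2},\qquad
  \E\bigl[((|N|-z)^+)^2\bigr]\le e^{-z^2/2},\qquad
  \P[N\ge z+y]\le e^{-zy}\,\P[N\ge z].
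\end{equation}
We also use $\P[N\ge z]\ge c\,e^{-z^2/2}/z$ for $z\ge1$.

\subsection{The benchmark and the exponent}

Let $\cH_t$ be the $\sigma$-field generated by the initial condition, all the
functions $F_{i,t'}$, and all states and measurements up to period $t$. The
\emph{benchmark estimate} is $B_i(t)=aM_i(t)+bS(t-1)$.

\begin{lemma}\label{lem:bench}
  If $Y_i(t)$ is determined by $\cH_{t-1}$ and $M_i(t)$, then $Y_i(t)-B_i(t)$
  is independent of $B_i(t)-S(t)\sim N(0,v)$. In particular
  $\Delta_i(t)=\E[(Y_i(t)-B_i(t))^2]$.
\end{lemma}
\begin{proof}
  The variable $B_i(t)-S(t)=aD_i(t)-bX(t-1)$ has variance $v$. Its covariance
  with $M_i(t)-S(t-1)=X(t-1)+D_i(t)$ is $a\tau^2-b\sigma^2=0$. These two
  variables are jointly Gaussian and independent of $\cH_{t-1}$. So the first
  is independent of $\cH_{t-1}$ and $M_i(t)$ together.
\end{proof}

\begin{lemma}\label{lem:gamma}
  Let $\Gamma(u)=(s+\sigma u)^2/\tau^2+1-u^2$. Then
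  $\max_{0\le u\le1}\Gamma(u)=1/\gamma$.
\end{lemma}
\begin{proof}
  The derivative $\Gamma'(u)=2(\sigma s-(\tau^2-\sigma^2)u)/\tau^2$ is affine
  and positive at $0$. It is nonnegative at $1$ exactly when
  $\tau^2\le3\sigma^2$. In that case the maximum is
  $\Gamma(1)=(s+\sigma)/(s-\sigma)$. Otherwise it is attained at
  $u=\sigma s/(\tau^2-\sigma^2)$ and equals $2\tau^2/(\tau^2-\sigma^2)$.
\end{proof}

\subsection{Convergence to a steady state}

\begin{lemma}\label{lem:conv}
  Suppose that $Y_i(t)=F_i(M_i(t),\y(t-1))$ for fixed imitative functions with
  $|F_i(m,y)-F_i(m,y')|\le b\max_j|y_j-y'_j|$. Then the dynamics converge to a
  steady state, which is a stationary law of the error process.
\end{lemma}
\begin{proof}
  The errors $\mathbf{z}(t)=\y(t)-S(t)\ones$ form a Markov chain, since
  $z_i(t)=F_i(D_i(t),\mathbf{z}(t-1)-X(t-1)\ones)$. Its transition preserves
  square integrability. Running two copies with the same shocks shows that it
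  contracts, by the factor $b<1$, the quadratic Wasserstein distance associated
  with the maximum norm. This metric is complete, and convergence in it implies
  convergence of second moments. The Banach fixed point theorem finishes the
  proof.
\end{proof}

\subsection{A two-point bound for imitators}\label{sec:twopoint}

All three lower bounds use the following setup. Consider any imitative
dynamics, and fix an agent $i$ and a period $t\ge1$. Condition on $\cH_{t-1}$,
and translate everything so that $S(t-1)=0$. Write $X=S(t)$, $D_j=D_j(t)$ and
$U=X(t)+D_i(t+1)$. These variables are independent, and $U\sim N(0,s^2)$.

Each estimate of period $t$ has the form $Y_j(t)=g_j(X+D_j)$, where $g_j$ is
nondecreasing and, by~\eqref{eq:nonexp}, $1$-Lipschitz. Let
$J=\partial i\setminus\{i\}$ and $\D=(D_j)_{j\in J}$. Then
\[
  Y_i(t+1)=f\bigl(X+U,\;X+D_i,\;(g_j(X+D_j))_{j\in J}\bigr),
\]
where the dependence on $Y_i(t)$ is absorbed into the second argument.
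By~\eqref{eq:nonexp}, if every argument of $f$ increases by at most $z\ge0$,
then so does $f$. Since $B_i(t+1)=X+aU$, we have
$Y_i(t+1)-B_i(t+1)=A_X(U,D_i,\D)$, where
\[
  A_x(U,D_i,\D)=f\bigl(x+U,\;x+D_i,\;(g_j(x+D_j))_{j\in J}\bigr)-x-aU.
\]
Let $R(x)=\E[A_x(U,D_i,\D)^2]$, let $\varphi_\sigma$ be the density of $X$, and
define
\begin{equation}\label{eq:rho}
  e_j=\E\bigl[(g_j(X+D_j)-a(X+D_j))^2\bigr],\qquad
  \rho=\int_0^\infty\bigl(R(x)+R(-x)\bigr)\varphi_\sigma(x)\,dx .
\end{equation}
By Lemma~\ref{lem:bench}, the averages of $e_j$ and $\rho$ over the history are
$\Delta_j(t)$ and $\Delta_i(t+1)$.

We compare a rise of the state by $x$ with a fall by $x$. If all of the agent's
observations differ by less than $2x$ between the two cases, then she must err
in one of them.

\begin{lemma}\label{lem:twopoint}
  Let $0<\delta\le\min\{2x,\tau/4\}$. Suppose that $\D'$ is a function of $\D$
  whose law is within total variation distance $1/4$ of the law of $\D$, and
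  that
  \begin{equation}\label{eq:couple}
    g_j(x+D'_j)\le g_j(-x+D_j)+2x-\delta\qquad\text{for all }j\in J.
  \end{equation}
  Then $R(x)+R(-x)\ge b^2\delta^2/8$.
\end{lemma}
\begin{proof}
  Let $A=A_{-x}(U,D_i,\D)$ and $A'=A_x(U-\delta,D_i-\delta,\D')$. Each argument
  of $f$ in $A'$ exceeds the corresponding argument in $A$ by at most
  $2x-\delta$. Hence
  \[
    A'-A\le(2x-\delta)-2x+a\delta=-b\delta,
  \]
  and so $\P[|A|\ge b\delta/2]+\P[|A'|\ge b\delta/2]\ge1$. Shifting a normal
  variable of variance at least $\tau^2$ by $\delta$ changes its law by at most
  $\delta/(\tau\sqrt{2\pi})\le1/8$ in total variation. The laws of
  $(U-\delta,D_i-\delta,\D')$ and $(U,D_i,\D)$ are therefore within distance
  $1/2$, and
  \[
    \P\bigl[|A_{-x}(U,D_i,\D)|\ge b\delta/2\bigr]
    +\P\bigl[|A_{x}(U,D_i,\D)|\ge b\delta/2\bigr]\ge1/2 .
  \]
  Multiplying by $(b\delta/2)^2$ gives the claim.
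\end{proof}

Next, a neighbor with small excess error responds less than one for one to all
but extreme measurements. For $K\ge1\ge w>0$, call $g_j$
\emph{$(K,w)$-accurate} if $|g_j(m)-am|\le bw/4$ whenever $|m|\le K$.

\begin{lemma}\label{lem:rigid}
  Let $c_1=(b/8)^3/(s\sqrt{2\pi})$. If $e_j\le c_1w^3e^{-K^2/(2s^2)}$, then
  $g_j$ is $(K,w)$-accurate. If $g_j$ is $(K,w)$-accurate, $x\ge w$ and
  $|z|\le K+x-w$, then
  \begin{equation}\label{eq:damped}
    g_j(z+x)-g_j(z-x)\le 2x-bw/2 .
  \end{equation}
\end{lemma}
\begin{proof}
  The function $g_j(m)-am$ is $1$-Lipschitz. If its absolute value exceeds
  $bw/4$ somewhere in $[-K,K]$, then it exceeds $bw/8$ on a subinterval of
  length $bw/8$. Since $X+D_j\sim N(0,s^2)$, this gives
  $e_j>c_1w^3e^{-K^2/(2s^2)}$.

  For the second claim, $[z-x,z+x]\cap[-K,K]$ contains an interval of length
  $w$. On it $g_j$ increases by at most $aw+bw/2=w-bw/2$. On the rest of
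  $[z-x,z+x]$ it increases by at most $2x-w$.
\end{proof}

To obtain~\eqref{eq:couple} it is thus enough to shift the extreme measurement
errors. If there are few of them, this barely changes the law of $\D$.

\begin{proposition}\label{prop:tails}
  Let $0<w\le1$ and $x\ge2w$. Suppose that for each $j\in J$ either $p_j=1$, or
  $g_j$ is $(K_j,w)$-accurate and $p_j=\exp(-(K_j+x-2w)^2/(2\tau^2))$. Then
  \[
    R(x)+R(-x)\ge\frac{c\,w^2}{1+\sum_{j\in J}p_j}.
  \]
\end{proposition}
\begin{proof}
  Choose $0<c_2\le\min\{b/2,\tau/4\}$ with $c_2^2(1+1/(2\tau^2))\le1/8$, and
  put $\delta=c_2w(1+\sum_jp_j)^{-1/2}$. For $j$ of the first kind let
  $\psi_j\equiv1$. For $j$ of the second kind let
  \[
    \psi_j(z)=\min\bigl\{1,\;(|z|-K_j-x+2w)^+/w\bigr\}.
  \]
  Set $D'_j=D_j-\delta\psi_j(D_j)$. If $\psi_j(D_j)=1$, then~\eqref{eq:couple}
  holds because $g_j$ is $1$-Lipschitz. Otherwise $|D_j|\le K_j+x-w$,
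  and~\eqref{eq:couple} follows from $D'_j\le D_j$, from~\eqref{eq:damped} and
  from $\delta\le bw/2$.

  Since $|\delta\psi_j'|\le1/2$, the map $z\mapsto z-\delta\psi_j(z)$ is an
  increasing, piecewise linear bijection. By a change of variables, the
  Kullback--Leibler divergence of the law of $D'_j$ from that of $D_j$ is
  \[
    \E\left[-\frac{\delta\psi_j(D_j)D_j}{\tau^2}
      +\frac{\delta^2\psi_j(D_j)^2}{2\tau^2}
      -\log\bigl(1-\delta\psi_j'(D_j)\bigr)\right].
  \]
  As $\psi_j$ is even, $\E[\psi_j(D_j)D_j]=\E[\psi_j'(D_j)]=0$. Also
  $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, and $\P[\psi_j(D_j)\ne0]\le p_j$
  by~\eqref{eq:gauss}. So the divergence is at most
  $\delta^2p_j(1/(2\tau^2)+1/w^2)$. The sum of these bounds over $j$ is at most
  $1/8$. By Pinsker's inequality the laws of $\D'$ and $\D$ are within total
  variation distance $1/4$, and Lemma~\ref{lem:twopoint} applies.
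\end{proof}

\section{Limited translation dynamics}

\subsection{The rule}\label{sec:rule}

Throughout Sections~\ref{sec:rule}--\ref{sec:learning}, $d$ is large. Define
$\ell>0$, $\eps$, $K$ and $r$ by
\[
  d=\ell^8e^{\ell^2/(2\gamma)},\qquad \eps=e^{-\ell^2/2},\qquad K=s\ell,\qquad
  r=\sigma\ell .
\]
Since $\gamma<1/2$, we have $\ell^2\le\log d$ and
$\eps=(\ell^8/d)^\gamma\le d^{-\gamma}(\log d)^2$.

Let $\cX\subset[0,r]$ consist of $\lceil\sigma\ell^2\rceil+1$ equally spaced
points, including $0$ and $r$. Their spacing is at most $1/\ell$. For
$x\in\cX$ and $D\sim N(0,\tau^2)$ put
\[
  \lambda_x=d\,\P[D\ge K+x],\qquad \delta_x=\ell^2/\sqrt{\lambda_x},\qquad
  k_x=\lceil(1-\delta_x)\lambda_x\rceil .
\]
Writing $x=\sigma u\ell$ and using Lemma~\ref{lem:gamma}, we get
\[
  \lambda_x\ge c\,\ell^7\exp\Bigl(\frac{\ell^2}{2}
    \Bigl(\frac1\gamma-\frac{(s+\sigma u)^2}{\tau^2}\Bigr)\Bigr)
  \ge\ell^6e^{(1-u^2)\ell^2/2}.
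\]
Therefore
\begin{equation}\label{eq:delta}
  \delta_x^2\le\ell^{-2}\,\eps\,e^{x^2/(2\sigma^2)}\le\ell^{-2},
\end{equation}
and in particular $1\le k_x\le d$.

For $y\in\R^d$ and $m,z\in\R$ define
\begin{align*}
  \Phi(y)&=\max\Bigl\{\min_jy_j,\;\min_{x\in\cX}\bigl(y_{(k_x)}-aK-x\bigr)\Bigr\},\\
  \Lambda(m,z)&=\operatorname{median}\{m-bK,\;am+bz,\;m+bK\}.
\end{align*}
Agent $i$ fixes a set $N_i\subseteq\partial i$ of size $d$ and computes
\[
  Z_i(t)=\Phi\bigl((Y_j(t))_{j\in N_i}\bigr),\qquad
  Y_i(t+1)=\Lambda\bigl(M_i(t+1),Z_i(t)\bigr).
\]
Both $\Phi$ and $\Lambda$ are imitative, and hence so is the rule. The outer
maximum in $\Phi$ serves only to make $\Phi(0)=0$. Since $\Lambda$ is
$b$-Lipschitz in $z$, Lemma~\ref{lem:conv} shows that the dynamics converge to
a steady state.

The term of $\Phi$ indexed by $x$ estimates the state to within about
$\delta_x$, provided that the state has not just fallen by more than $x$. After
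a larger fall it overestimates the state. So the minimum over $x$ does as well
as the best valid term, although the agent does not know the size of the fall.

\subsection{One period of the dynamics}

Given $d$ independent $N(0,\tau^2)$ variables $D_j$, let $\zeta$ be the least
nonnegative number such that
\begin{equation}\label{eq:zeta}
  \min_jD_j\le-bK+\zeta\qquad\text{and}\qquad
  K+x-\zeta\le D_{(k_x)}\le K+x+\delta_x+\zeta\quad\text{for all }x\in\cX .
\end{equation}

\begin{lemma}\label{lem:zeta}
  Let $p=\ell^3$. Then $\|\zeta\|_p\le1/\ell$ and $\E[\zeta^2]\le\eps$.
\end{lemma}
\begin{proof}
  Fix $x\in\cX$. The number of $j$ with $D_j\ge K+x$ is binomial with mean
  $\lambda_x$. By Chernoff's bound,
  $\P[D_{(k_x)}<K+x]\le e^{-\delta_x^2\lambda_x/2}=e^{-\ell^4/2}$.
  By~\eqref{eq:gauss}, the number of $j$ with $D_j>K+x+\delta_x$ has mean at
  most
  $\lambda_xe^{-K\delta_x/\tau^2}\le\lambda_xe^{-4\delta_x}\le(1-3\delta_x)\lambda_x$.
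  To reach $k_x$ it must exceed its mean by $2\delta_x\lambda_x$. By
  Bernstein's inequality this has probability at most
  $e^{-\delta_x^2\lambda_x}=e^{-\ell^4}$. Finally,
  $\P[\min_jD_j>-bK]\le e^{-\lambda_0}\le e^{-\ell^6}$. A union bound gives
  $\P[\zeta>0]\le e^{-\ell^4/3}$.

  We always have $\zeta\le\max_j|D_j|+K+r$, and so
  $\|\zeta\|_{2p}\le d^{1/(2p)}\tau\sqrt{2p}+K+r\le C\ell^{3/2}$. The
  Cauchy--Schwarz inequality now gives $\|\zeta\|_p\le C\ell^{3/2}e^{-\ell/6}$
  and $\|\zeta\|_2\le C\ell^{3/2}e^{-\ell^4/12}$.
\end{proof}

Let $\zeta_i(t)$ be the value of $\zeta$ for $(D_j(t))_{j\in N_i}$. Define
\[
  W_i(t)=Z_i(t)-S(t),\qquad \overline W_i(t)=\max_{j\in N_i}|W_j(t)|,\qquad
  \omega(\xi)=\min_{x\in\cX}\bigl(\delta_x+b(\xi-x)^+\bigr).
\]
The function $\omega$ is nondecreasing and $b$-Lipschitz.

\begin{lemma}\label{lem:step}
  For all $i$ and $t\ge1$,
  $\;|W_i(t)|\le\zeta_i(t)+\omega\bigl(\overline W_i(t-1)+|X(t-1)|\bigr)$.
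\end{lemma}
\begin{proof}
  Write $\xi=\overline W_i(t-1)+|X(t-1)|$, $\zeta=\zeta_i(t)$ and $D_j=D_j(t)$.
  For $j\in N_i$ let
  \[
    y_j=Y_j(t)-S(t)=\Lambda\bigl(D_j,\;W_j(t-1)-X(t-1)\bigr),
  \]
  so that $W_i(t)=\Phi(y)$. By the definition of $\Lambda$,
  \[
    D_j-bK\le y_j\le\max\{D_j-bK,\;aD_j+b\xi\}.
  \]
  Both bounds are increasing functions of $D_j$ that do not otherwise depend on
  $j$. So they also hold with $y_{(k_x)}$ and $D_{(k_x)}$ in place of $y_j$ and
  $D_j$. Substituting~\eqref{eq:zeta} gives
  \[
    -\zeta\le y_{(k_x)}-aK-x\le\zeta+\delta_x+b(\xi-x)^+
    \qquad\text{for all }x\in\cX .
  \]
  Moreover $\min_jy_j\le\min_jD_j+bK\le\zeta$. Hence
  $-\zeta\le\Phi(y)\le\zeta+\omega(\xi)$.
\end{proof}

\subsection{Socially asymptotic learning}\label{sec:learning}

Lemma~\ref{lem:step} involves the worst error in a neighborhood, and the
network may be arbitrarily large compared to $d$. To keep the bound independent
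of $n$, we separate the errors caused by large steps of the state, which are
common to all agents, from those caused by the measurements.

\thmUpper*
\begin{proof}
  We have already shown convergence. Since the steady state does not depend on
  the initial condition, we may take $\y(0)=S(0)\ones$, so that $W_i(0)=0$. We
  will show that $\Delta_i(t)\le C\eps$ for all $i$ and all $t\ge2$.

  \emph{Step 1: the worst error in a neighborhood.} Taking $x=r$ in the
  definition of $\omega$, Lemma~\ref{lem:step} and~\eqref{eq:delta} give
  \[
    |W_i(t)|\le\zeta_i(t)+1/\ell+b\,\overline W_i(t-1)+(|X(t-1)|-r)^+ .
  \]
  By induction $|W_i(t)|\le H(t)+V_i(t)$, where $H(0)=V_i(0)=0$,
  $\overline V_i(t)=\max_{j\in N_i}V_j(t)$, and
  \[
    H(t)=bH(t-1)+(|X(t-1)|-r)^+,\qquad
    V_i(t)=b\,\overline V_i(t-1)+\zeta_i(t)+1/\ell .
  \]
  By~\eqref{eq:gauss}, $\|H(t)\|_2\le\sigma\sqrt\eps/a$.

  Let $p=\ell^3$. Then $d^{1/p}=e^{O(1/\ell)}$, so $d^{1/p}\le2$ and
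  $bd^{1/p}\le1-a/2$. We have
  $\|\overline V_i(t)\|_p\le d^{1/p}\max_j\|V_j(t)\|_p$. Lemma~\ref{lem:zeta}
  and induction thus give $\|V_i(t)\|_p\le4/(a\ell)$ and
  $\|\overline V_i(t)\|_p\le8/(a\ell)$. With $\kappa=24/(a\ell)$ it follows
  that
  \[
    \E\bigl[((\overline V_i(t)-\kappa)^+)^2\bigr]
    \le\kappa^{2-p}\,\E\bigl[\overline V_i(t)^p\bigr]\le\kappa^23^{-p}\le\eps .
  \]
  Since $\overline W_i(t)\le H(t)+\overline V_i(t)$, we conclude that
  \begin{equation}\label{eq:worst}
    \|(\overline W_i(t)-\kappa)^+\|_2\le C\sqrt\eps .
  \end{equation}

  \emph{Step 2: the error of one summary.} Write $X=X(t-1)$. By
  Lemma~\ref{lem:step} and the Lipschitz property of $\omega$,
  \[
    |W_i(t)|\le\zeta_i(t)+(\overline W_i(t-1)-\kappa)^++\omega(\kappa+|X|).
  \]
  Let $x$ be the least point of $\cX$ with $x\ge\min\{\kappa+|X|,r\}$. Then
  $\omega(\kappa+|X|)\le\delta_x+(\kappa+|X|-r)^+$. Since
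  $x\le\min\{|X|,r\}+O(1/\ell)$ and $r=\sigma\ell$, we have
  $x^2\le\min\{X^2,r^2\}+C$. By~\eqref{eq:delta} and~\eqref{eq:gauss},
  \[
    \E[\delta_x^2]\le C\ell^{-2}\eps\;\E\Bigl[e^{\min\{X^2,r^2\}/(2\sigma^2)}\Bigr]
    \le C\ell^{-2}\eps\Bigl(\frac{2\ell}{\sqrt{2\pi}}+1\Bigr)\le C\eps
  \]
  and
  \[
    \E\bigl[((\kappa+|X|-r)^+)^2\bigr]
    \le\sigma^2e^{-(r-\kappa)^2/(2\sigma^2)}\le C\eps .
  \]
  Together with Lemma~\ref{lem:zeta} and~\eqref{eq:worst}, this gives
  $\|W_i(t)\|_2\le C\sqrt\eps$.

  \emph{Step 3: the excess error.} Write $M=M_i(t+1)$. The estimate
  $Y_i(t+1)$ differs from $\Lambda(M,S(t))$ by at most $b|W_i(t)|$. In turn,
  $\Lambda(M,S(t))$ differs from $B_i(t+1)$ by $b(|M-S(t)|-K)^+$. As
  $M-S(t)\sim N(0,s^2)$ and $K=s\ell$, the last quantity has $L^2$ norm at most
  $s\sqrt\eps$. By Lemma~\ref{lem:bench}, $\Delta_i(t+1)\le C\eps$.
\end{proof}

By Lemma~\ref{lem:bench}, no strategy has error below $v$. So no agent can
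lower her long-run error by more than $Cd^{-\gamma}(\log d)^2$ by deviating
from this rule, even to a strategy that is not imitative.

\subsection{Optimality of the exponent}

The calculation behind $\gamma$ is as follows. A common rule with excess error
about $e^{-\ell^2/2}$ must be close to the benchmark for measurements up to
$s\ell$. For a step of size $x=\sigma u\ell$, only measurement errors beyond
$s\ell+x$ are then useful, and there are about
$ne^{-(s+\sigma u)^2\ell^2/(2\tau^2)}$ of them. Such a step has probability
about $e^{-u^2\ell^2/2}$. This probability, divided by the number of useful
measurements, must be at most about $e^{-\ell^2/2}$. We therefore need
$n\gtrsim e^{\Gamma(u)\ell^2/2}$ for every $u\in[0,1]$.

\thmLower*
\begin{proof}
  We use the setup of Section~\ref{sec:twopoint}. Let
  $\Delta=\max\{\Delta_i(t),\Delta_i(t+1)\}$. Under a common rule all the $g_j$
  equal one function $g$, and all the $e_j$ equal $e_i$. The mean of $e_i+\rho$
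  is at most $2\Delta$, so we can fix a history with $e_i+\rho\le2\Delta$.

  In this proof define $\ell$ by $n=e^{\ell^2/(2\gamma)}$, and put $K=s\ell$
  and $w=1/\ell$. We must show that $\Delta\ge c\,\ell^{-3}e^{-\ell^2/2}$. If
  $e_i>c_1\ell^{-3}e^{-\ell^2/2}$ we are done. Otherwise $g$ is
  $(K,w)$-accurate by Lemma~\ref{lem:rigid}.

  Let $u\in[0,1]$ satisfy $\Gamma(u)=1/\gamma$, and let
  $x\in[\sigma u\ell+2w,\;\sigma u\ell+3w]$. In Proposition~\ref{prop:tails}
  take $K_j=K$ for all $j$. Then
  \[
    \sum_{j\in J}p_j\le n\,e^{-(s+\sigma u)^2\ell^2/(2\tau^2)}=e^{(1-u^2)\ell^2/2},
  \]
  so $R(x)+R(-x)\ge c\,\ell^{-2}e^{-(1-u^2)\ell^2/2}$. On this interval, which
  has length $1/\ell$, we have $\varphi_\sigma(x)\ge c\,e^{-u^2\ell^2/2}$.
  By~\eqref{eq:rho}, $2\Delta\ge\rho\ge c\,\ell^{-3}e^{-\ell^2/2}$.
\end{proof}

\section{Scale-free dynamics}

The rule of Theorem~\ref{thm:upper} has a built-in distance, the cap $bK$.
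Fixed responses, medians and trimmed means have none. A memoryless scale-free
rule can obtain a distance only from the spread of its observations. Under a
common rule this spread is $O(\sqrt{\log n})$, and the resulting rate is much
slower.

\thmScale*

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:scale}]
  Fix $t\ge2$, use the setup of Section~\ref{sec:twopoint}, and let
  $\Delta=\max\{\Delta_i(t),\Delta_i(t+1)\}$. With probability at least $1/2$
  we have $e_i+\rho\le4\Delta$. With probability at least $1-1/n$ we have
  $|D_j(t-1)|\le2\tau\sqrt{\log n}$ for all $j$. Fix a history with both
  properties, and write $y=\y(t-1)$, $F=F_t$ and $g(m)=F(m,y)$.

  Let $K=s\sqrt{\log\log n}$. If $e_i>c_1(\log n)^{-1/2}$ we are done.
  Otherwise $g$ is $(K,1)$-accurate by Lemma~\ref{lem:rigid}. The function
  \[
    h(m)=m-g(m)=-F(0,\,y-m\ones)
  \]
  is nondecreasing, and $|h(m)-bm|\le b/4$ on $[-K,K]$.

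  The entries of $y$ are obtained by applying one $1$-Lipschitz function to the
  measurements of period $t-1$. So they differ by at most
  $4\tau\sqrt{\log n}$. Since $h(1)>0$, some entry is below $1$. Since
  $h(-1)<0$, some entry is above $-1$. Hence $|y_j|\le Q$ for all $j$, where
  $Q=4\tau\sqrt{\log n}+1$.

  Let $\delta=bK/(2Q)$, which is at most $\min\{b/2,\tau/4\}$ for large $n$. We
  claim that
  \begin{equation}\label{eq:slack}
    h(z+x)-h(z-x)\ge\delta\qquad\text{for all }x\in[1,2]\text{ and }|z|\le Q .
  \end{equation}
  For $|z|\le K$ this follows from~\eqref{eq:damped}. For the other cases put
  $\lambda=1+x/Q$. If $|m|\le Q$, then $|y_j-m|\le2Q$ for all $j$, and so
  \[
    y-(m+2x)\ones\;\le\;\lambda(y-m\ones)\;\le\;y-(m-2x)\ones .
  \]
  As $F$ is monotone and scale-free,
  \[
    h(m+2x)\ge\lambda h(m)\ge h(m-2x).
  \]
  If $K<z\le Q$, the first inequality with $m=z-x$ bounds the left side
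  of~\eqref{eq:slack} from below by $h(K-2)/Q\ge\delta$. If $-Q\le z<-K$, the
  second inequality with $m=z+x$ bounds it from below by $-h(2-K)/Q\ge\delta$.
  This proves the claim.

  Let $\D'=\D$ if $|D_j|\le Q$ for all $j\in J$, and $\D'=\D-\delta\ones$
  otherwise. Then $\P[\D'\ne\D]\le1/n$. For $x\in[1,2]$,
  condition~\eqref{eq:couple} holds by~\eqref{eq:slack} in the first case, and
  because $g$ is $1$-Lipschitz in the second. Lemma~\ref{lem:twopoint}
  and~\eqref{eq:rho} give
  $4\Delta\ge\rho\ge c\,\delta^2\ge c\log\log n/\log n$.
\end{proof}

\subsection{A matching rule}

We replace the fixed cap by a small weight on the lowest estimate in the
population.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:scale}]
  Let $\mu=\E[\max_{j\in[n]}D_j(1)]=\Theta(\sqrt{\log n})$, and put
  \[
    K=2s\sqrt{\log\log n},\qquad \eta=\frac{bK}{K+a\mu},\qquad
    L_0=-a\mu,\qquad T_0=(1+a-\eta)K,\qquad \theta=\frac{T_0}{T_0-L_0}.
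  \]
  Both $\eta$ and $\theta$ are $\Theta(\sqrt{\log\log n/\log n})$. They are
  chosen so that
  \[
    \eta L_0=-(b-\eta)K,\qquad (1-\theta)T_0+\theta L_0=0 .
  \]
  With $k=\lceil n\,\P[D_1(1)\ge2K]\rceil$, the rule is
  \[
    F(m,y)=\max\Bigl\{am+b\bigl((1-\theta)y_{(k)}+\theta y_{(n)}\bigr),\;
      (1-\eta)m+\eta y_{(n)}\Bigr\}.
  \]
  It is imitative and scale-free. Since $\eta<b$, Lemma~\ref{lem:conv} applies,
  and we may assume that the error process is stationary.

  Let $T(t)$ and $L(t)$ be the $k$th largest and the smallest entries of
  $\y(t)-S(t)\ones$. Write $T=T(t-1)$, $L=L(t-1)$, $X=X(t-1)$ and $D_j=D_j(t)$.
  Then $Y_j(t)-S(t)=\Psi(D_j)$, where
  \[
    \Psi(z)=\max\bigl\{az+b((1-\theta)T+\theta L-X),\;(1-\eta)z+\eta(L-X)\bigr\}.
  \]
  Since $\Psi$ is increasing, $T(t)=\Psi(D_{(k)})$ and $L(t)=\Psi(D_{(n)})$.
  Replacing $(T,L)$ by $(T_0,L_0)$ turns $\Psi$ into the $1$-Lipschitz function
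  \[
    \Psi_0(z)=az-bX+(b-\eta)(z+X-K)^+ .
  \]
  We have $\sup_z|\Psi(z)-\Psi_0(z)|\le\Xi$, where
  $\Xi=b|T-T_0|+(\theta+\eta)|L-L_0|$.

  We first bound $T(t)-T_0$. The density of $D_1$ is at least $(\log n)^{-C}$
  on $[2K-\eta,2K+\eta]$. So by Hoeffding's inequality,
  $\P[|D_{(k)}-2K|>\eta]\le2\exp(-n(\log n)^{-C})$. Since also
  $\|D_{(k)}-2K\|_4\le Cn^{1/4}$, we get $\|D_{(k)}-2K\|_2\le C\eta$. Moreover
  \[
    \Psi_0(2K)-T_0=-\eta X+(b-\eta)(-K-X)^+
  \]
  has $L^2$ norm at most $\sigma\eta+\sigma/\log n\le C\eta$. Hence
  $\|T(t)-T_0\|_2\le\|\Xi\|_2+C\eta$.

  Next, the Gaussian Poincar\'e inequality gives $\|D_{(n)}+\mu\|_2\le\tau$,
  and $|\Psi_0(-\mu)-L_0|\le2|X|$. Hence $\|L(t)-L_0\|_2\le\|\Xi\|_2+C$.

  By stationarity the same bounds hold for $T$ and $L$. Therefore
  $\|\Xi\|_2\le(b+\theta+\eta)\|\Xi\|_2+C\eta$, and so $\|\Xi\|_2\le C\eta$ for
  large $n$. Finally, $Y_j(t)-B_j(t)=\Psi(D_j)-aD_j+bX$ has absolute value at
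  most $\Xi+(D_j+X-K)^+$. By Lemma~\ref{lem:bench} and~\eqref{eq:gauss},
  $\Delta_j(t)\le(C\eta+s/\log n)^2\le C\log\log n/\log n$.
\end{proof}

\section{General imitative dynamics}

When agents may use different rules, some of them can give up their own
accuracy and pass on their measurements unchanged. We now show that, up to a
constant factor, no imitative dynamics do better than assigning this task at
random.

\thmGeneral*
\begin{proof}
  Use the setup of Section~\ref{sec:twopoint}, with $w=1$ and $x\in[2,3]$. For
  $j\in J$ put $e'_j=e_j+1/|\partial i|$. If $e'_j\le c_1e^{-1/(2s^2)}$, define
  $K_j\ge1$ by $e'_j=c_1e^{-K_j^2/(2s^2)}$. By Lemma~\ref{lem:rigid}, $g_j$ is
  then $(K_j,1)$-accurate, and the corresponding $p_j$ of
  Proposition~\ref{prop:tails} satisfies
  \[
    p_j\le e^{-K_j^2/(2\tau^2)}\le e^{-K_j^2/(2s^2)}=e'_j/c_1 .
  \]
  For the remaining $j$ take $p_j=1$, which is at most $Ce'_j$.
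  Proposition~\ref{prop:tails} and~\eqref{eq:rho} give
  \[
    \rho\ge\frac{c}{1+\sum_{j\in\partial i}e_j}
  \]
  for every history. Averaging over the history and applying Jensen's
  inequality proves the first claim. Applied to an agent with
  $|\partial i|=d$, it gives $\Delta^*(1+d\Delta^*)\ge c$, and so
  $\Delta^*\ge c\,d^{-1/2}$.

  For the upper bound, in each period let each agent be a \emph{reporter} with
  probability $q=d^{-1/2}$, independently and publicly. For $t\ge2$, let $\nu$
  be the number of neighbors of $i$ who were reporters in period $t-1$. If $i$
  is a reporter in period $t$, or $t=1$, or $\nu=0$, she sets $Y_i(t)=M_i(t)$.
  Her excess error is then $b^2s^2$. Otherwise she sets $Y_i(t)=aM_i(t)+bZ$,
  where $Z$ is the average of the previous estimates of these $\nu$ neighbors.
  Her excess error is then $b^2\tau^2/\nu$. The variable $\nu$ is binomial with
  at least $d$ trials, so $\E[1/(\nu+1)]\le1/(dq)$. Thus for $t\ge2$,
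  \[
    \Delta_i(t)\le(q+e^{-dq})\,b^2s^2+\frac{2b^2\tau^2}{dq}\le C\,d^{-1/2}.
    \qedhere
  \]
\end{proof}

\section{Conclusion}

In the Gaussian model with identical precisions, the impossibility theorem for
fixed responses depends on linearity. Agents who only imitate can approach the
benchmark on every network of large minimum degree. Imitation does limit the
rate. The excess error cannot fall faster than $d^{-1/2}$, whereas on the
complete graph a rule that subtracts achieves $1/n$. For a common rule on the
complete graph the best exponent drops to $\gamma$, and if the rule is also
memoryless and scale-free then the rate is only logarithmic.

Our results are asymptotic, and we have not tried to make the constructions
efficient at moderate degrees. Two questions remain open. Theorems
\ref{thm:upper} and~\ref{thm:lower} differ by a power of $\log n$. Also,
Theorem~\ref{thm:lower} requires a common rule on the complete graph. For
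deterministic, memoryless imitative rules that may differ between agents, we
know only that the best excess error lies between $c\,d^{-1/2}$ and
$C\,d^{-\gamma}(\log d)^2$.

\end{document}
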